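# How Much Do Small Antichains Help in Automata-Based Model-Checking?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The antichain algorithms of Doyen and Raskin decide emptiness of alternating Büchi automata and universality of nondeterministic Büchi automata. Each iteration is polynomial in the size of the automaton and of the antichains. We study what a bound $w$ on the antichain size implies for the whole computation. For $n$ states and fixed $w$, the two algorithms make $O(n^w)$ and $O(n^{2w})$ iterations. On some automata their fixed point handles at least $(n/w)^{w-3}$ states, whichever construction and simulation it is applied to. With polynomial-size antichains and linear-size alphabets, they can make $\Omega(3^n)$ and $2^{\Omega(n\log n)}$ iterations. Under the promise $w\le n$, nonemptiness and non-universality are $\Sigma_2^P$-complete. For a fixed alphabet and a given bound $w$, we present an algorithm whose running time is $2^{2^{O(w\log w)}}$ times a fixed polynomial. A factor $2^{2^{o(w)}}$ over three letters would make Clique fixed-parameter tractable, and over unbounded alphabets both problems are W[P]-hard in the parameter $w$.

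## 1. Introduction

Automata-based model-checking relies on two PSPACE-complete problems: emptiness of alternating Büchi automata (ABW), and inclusion of nondeterministic Büchi automata (NBW), of which universality is the basic case. The classical solutions build an NBW with $3^n$ or $2^{O(n\log n)}$ states [MH84, KV01] and test it for emptiness.

Doyen and Raskin [DR09], extending work on finite words [DDHR06], showed that this NBW need not be built. It carries a simulation pre-order, and the sets computed by the fixed point for emptiness [EL86] are downward-closed. They can therefore be stored as antichains of maximal elements, on which one iteration takes polynomial time. The good behavior of the method is usually explained by the small size of these antichains.

In this paper, we ask how far this guarantee can be strengthened. Can the *total* time be made polynomial in the size $w$ of the largest antichain, by these algorithms or by others? To our knowledge, the question has not been studied. Single operations on antichains are analyzed in [CFPR25], and chains of downward-closed sets are bounded in terms of dimension and norm in [SS24]. The lower bounds on alternation removal [BKR10] and on the length of witnesses [KP09] do not control the antichains.

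The answer is negative. For fixed $w$, the worst-case number of iterations has exponent between $w-3$ and $w$ for ABW, and between $w-3$ and $2w$ for NBW. The lower bound, counted in states handled, survives any change of construction or simulation. Both algorithms can spend as many iterations as the classical bounds $\Omega(3^n)$ and $2^{\Omega(n\log n)}$ while $w$ stays polynomial. For arbitrary algorithms, a polynomial bound on $w$ brings the complexity down to the second level of the polynomial hierarchy, and no lower.

One improvement is possible. If the alphabet is fixed and $w$ is given, then $w$ can be removed from the exponent of $n$. The price is a factor doubly exponential in $w$, and we show that such a factor is necessary unless Clique is fixed-parameter tractable. None of our results assumes the Exponential Time Hypothesis (on its status, see [MIT26]).

The intuition behind the lower bounds is simple. In a product of $c$ chains, an initial segment of the *lexicographic* order has at most $c$ maximal elements for the *product* order. A fixed point that only meets such segments can visit the whole product, one point at a time, with small antichains. We let the outer fixed point search for an existential assignment, and the inner one check all universal assignments. Every wrong move falls into a segment that is already covered.

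Automata that enumerate assignments with a counter appear in [BMO23], and the idea that a wrong guess should only lose value comes from lossy counter machines [Sch10]. The closest completeness result is that finding short inductive invariants is $\Sigma_2^P$-complete [LQ09, FISS20]. There, the universal quantifier is needed to check a single step. Here a step is checked in polynomial time, and the quantifier comes from the nesting of the fixed points.

*Structure of the paper.* Section 2 recalls the antichain algorithms, and Section 3 proves the upper bounds. Sections 4 and 5 give one extremal example for each algorithm, and are not used later. Section 6 develops a construction common to both problems, from which Section 7 derives the remaining lower bounds.

## 2. Büchi Automata and Antichain Algorithms

**Definition 2.1.** An ABW is a tuple $\mathcal A=\langle \mathsf{Loc},\iota,\Sigma,\delta,\alpha\rangle$ in which each $\delta(\ell,\sigma)$ is a positive Boolean formula over $\mathsf{Loc}$. It accepts a word if it has a run DAG from $\iota$ whose infinite paths all visit $\alpha$ infinitely often. In an NBW the formulas are disjunctions, which we read as sets.

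We write $n=|\mathsf{Loc}|$, and $\|\mathcal A\|$ for the length of the description of $\mathcal A$.

**Problems.** An *instance* is either an ABW, whose *witnesses* are the words it accepts, or an NBW, whose *witnesses* are the words it rejects. It is *positive* if it has a witness. A *lasso* is a word $\rho\pi^\omega$, and its *period* is $|\pi|$.

**Implicit automata.** The witnesses form the language of an NBW, called $\mathsf{MH}(\mathcal A)$ for ABW and $\mathsf{KVMH}(\mathcal A)$ for NBW. We call its states *nodes*, and use their description in [DR09, Sections 4 and 5]. A node is a pair $\langle s,o\rangle$ with $o\sqsubseteq s$ in a lattice $\mathbb S$, whose least and greatest elements we write $\emptyset$ and $\mathsf{all}$.

- For ABW, $\mathbb S=2^{\mathsf{Loc}}$. Let $\Phi_\sigma(s)=\{\ell\mid s\models\delta(\ell,\sigma)\}$ and $H(s,o)=o\cup(s\cap\alpha)$. The initial node is $\langle\{\iota\},\emptyset\rangle$.
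- For NBW, let $k=2(n-|\alpha|)$. The lattice consists of the functions $\mathsf{Loc}\to\{0,\dots,k,\infty\}$ with no odd value on $\alpha$, and $o\sqsubseteq s$ means $o\ge s$ pointwise. Numbers above $k$ are read as $\infty$. The value $\Phi_\sigma(s)(\ell)$ is the maximum of $s$ on $\delta(\ell,\sigma)$, with $\max\emptyset=0$, rounded up to an even number if $\ell\in\alpha$. The value $H(s,o)(\ell)$ is $o(\ell)$ if $\ell\in\alpha$, and $\min\{o(\ell),\lceil s(\ell)\rceil^{\mathsf{odd}}\}$ otherwise. The initial node is $\langle s,\emptyset\rangle$, where $s$ is $k$ at $\iota$ and $\infty$ elsewhere.

Here $\lceil\cdot\rceil^{\mathsf{odd}}$ and $\lceil\cdot\rceil^{\mathsf{even}}$ round up to the given parity. The set $\mathsf{Acc}$ of accepting nodes is defined by $o=\emptyset$. The simulation $\preceq$ is the componentwise order, except that accepting and non-accepting nodes are incomparable. *Closed* means downward-closed, and a set $E$ *generates* its closure ${\downarrow}E$.

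*Applying* $\sigma$ to $v=\langle s,o\rangle$ gives the pair $\langle s',o'\rangle=\langle\Phi_\sigma(s),\Phi_\sigma(H(s,o))\rangle$. Let $\mathsf{acc}_\sigma(v)=\langle o',\emptyset\rangle$, and let $\mathsf{non}_\sigma(v)=\langle s',o'\rangle$, which is undefined if $o'=\emptyset$. Algorithms 1 and 2 of [DR09] compute predecessors by

$$\mathsf{Pre}_\sigma({\downarrow}v)={\downarrow}\{\mathsf{acc}_\sigma(v),\mathsf{non}_\sigma(v)\}.\tag{1}$$

For an ABW and $\emptyset\ne o\subseteq\alpha$ there are no predecessors, and we leave both nodes undefined. (Algorithm 1 of [DR09] keeps the second one. The case does not occur in our examples.)

**The fixed point.** Let $Y_0$ be the set of all nodes. *Round* $i$ computes

$$X_{i,0}=\mathsf{Pre}(Y_i)\cap\mathsf{Acc},\qquad X_{i,j+1}=X_{i,0}\cup\mathsf{Pre}(X_{i,j}),\qquad Y_{i+1}=\bigcup_jX_{i,j}.$$

The instance is positive iff the initial node is in $\mathcal F=\bigcap_iY_i$. Since $X_{i,j}\subseteq Y_{i+1}\subseteq Y_i$, we have

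$$X_{i,j}\cap\mathsf{Acc}=X_{i,0}.\tag{2}$$

**Definition 2.2.** The *width* of an instance is the largest number of maximal nodes of a set $X_{i,j}$. Its *length* is the number of distinct sets $X_{i,j}$. The *bounded-width problem*, for ABW or for NBW, asks whether an instance is positive, given a number $w\ge2$ in unary and the promise that the width is at most $w$.

Up to a constant factor, the length is the number of iterations of the antichain algorithm.

## 3. Width and Fixed Points

We first bound the length. The two nested loops cost a single binomial coefficient, because they share the $w$ maximal nodes.

**Theorem 3.1.** *An instance of width $w$ has length at most $\binom{3d+w}{w}$, where $d=n$ for ABW and $d=n(k+1)$ for NBW.*

*Proof.* Give $s\in\mathbb S$ the weight $|s|$ for ABW, and $\sum_\ell(k+1-s(\ell))$ for NBW, reading $\infty$ as $k+1$. The *level* of a node is the sum of its two weights, plus $d$ if it is non-accepting. Levels are strictly monotone. Accepting nodes use at most $d+1$ levels, and the others use at most $2d-1$ different ones. The *profile* of a closed set is the multiset of the levels of its maximal nodes.

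Let $X\subsetneq X'$ be closed, and take $v\in X'\setminus X$ of greatest level. Then $v$ is maximal in $X'$, and so is every maximal node of $X$ of that level. Hence the two profiles differ.

Now consider distinct sets $X_{i,j}$ and $X_{i',j'}$. If $X_{i,0}\ne X_{i',0}$, these two sets are strictly nested, and by (2) the profiles differ at an accepting level. Otherwise the two rounds coincide, and $X_{i,j}$ and $X_{i',j'}$ are themselves strictly nested. Finally, there are $\binom{3d+w}{w}$ multisets of at most $w$ elements over $3d$ levels. ∎

The next lemma, a form of the usual lasso argument, extends lower bounds to all variants of the method. As in [DR09], a *simulation* is a pre-order for which the accepting states form a closed set and each $\mathsf{Pre}_\sigma$ preserves closed sets.

**Lemma 3.2.** *Evaluate the fixed point on any NBW $\mathcal C$ with nonempty language, using any simulation. Let $E$ be a set of states such that every $X_{i,j}$ is generated by a subset of $E$. Then $\mathcal C$ accepts a lasso of period at most $|E|$.*

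*Proof.* Take $i$ with $Y_i=\mathcal F$. For $e\in E\cap\mathcal F$, let $j(e)$ be least with $e\in X_{i,j(e)}$. Choose a letter $\sigma_e$ and $e'\in E\cap\mathcal F$ such that $e\in\mathsf{Pre}_{\sigma_e}({\downarrow}e')$, with $j(e')<j(e)$ if $j(e)>0$. Follow these choices from some $e$ above the initial state. We obtain a lasso of period at most $|E|$, along which $j(e)=0$ infinitely often. By simulation, $\mathcal C$ has a run on it that stays below the chosen states, and this run is accepting. ∎

**Stable sets.** A bound on the width lets us replace the two fixed points by two quantifiers. Call a closed set *small* if it has at most $w$ maximal nodes. A small set $Y$ is *stable* if $Y\subseteq X$ for every small $X$ such that

$$\mathsf{Pre}(X)\cup(\mathsf{Pre}(Y)\cap\mathsf{Acc})\subseteq X.\tag{3}$$

**Lemma 3.3.** *If the width is at most $w$, then $\mathcal F$ is the greatest stable set. Hence the bounded-width problems are in $\Sigma_2^P$.*

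*Proof.* The set $\mathcal F$ is small, and it is the least solution of (3) for $Y=\mathcal F$. So it is stable. If $Y$ is stable and $Y\subseteq Y_i$, then $Y_{i+1}$ is a small solution of (3), so $Y\subseteq Y_{i+1}$. By induction $Y\subseteq\mathcal F$.

The instance is thus positive iff some stable set contains the initial node. By (1), condition (3) is checked on antichains in polynomial time. ∎

To search for stable sets, we do not enumerate nodes. We enumerate only *which node covers which*, and compute the nodes from this information.

Add a least element $\bot$ and a greatest element $\top$ to the nodes. This gives a lattice $\mathbb L$ of polynomial height. Joins and meets of nodes are componentwise, except that nodes of different kinds have join $\top$, and nodes with no common lower node have meet $\bot$. Read undefined values of $\mathsf{acc}_\sigma$ and $\mathsf{non}_\sigma$ as $\bot$, and let both maps fix $\bot$ and $\top$. They are monotone by (1).

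A *pattern* $\tau$ assigns an index in $\{1,\dots,w\}$ to each of the $3w|\Sigma|$ formal terms $\mathsf{acc}_\sigma(y_i)$, $\mathsf{acc}_\sigma(x_i)$ and $\mathsf{non}_\sigma(x_i)$. For $\bar y\in\mathbb L^w$, let $G_\tau(\bar y)$ be the least $\bar x\in\mathbb L^w$ such that $\theta\preceq x_{\tau(\theta)}$ for every term $\theta$. The map $G_\tau$ is monotone, and upward iteration computes it in polynomial time.

> **Algorithm 1.**
> **Data:** an instance and a bound $w$ on its width.
> **Result:** whether the instance is positive.
>
> 1. For all $v_1,\dots,v_w\in\{\langle\mathsf{all},\emptyset\rangle,\langle\mathsf{all},\mathsf{all}\rangle\}$, and every function $\gamma$ from pairs (index, pattern) to indices:
>    - compute the greatest $\bar y$ such that $y_i\preceq v_i$ and $y_i\preceq G_\tau(\bar y)_{\gamma(i,\tau)}$ for all $i$ and $\tau$;
>    - if the initial node is below some $y_i$, return *positive*.
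> 2. Return *negative*.

**Theorem 3.4.** *Algorithm 1 solves the bounded-width problems in time $2^{2^{O(|\Sigma|\,w\log w)}}\cdot\|\mathcal A\|^{O(1)}$.*

*Proof.* Let $\bar y$ be computed by the algorithm. It has no component $\top$, so it generates a small set $Y$. Let $X$ be a small solution of (3), and list its maximal nodes as $\bar x$, padded with $\bot$. By (1), every term is below some $x_j$. Hence $G_\tau(\bar y)\preceq\bar x$ for some $\tau$, and so $Y\subseteq X$. Thus $Y$ is stable, and a positive answer is correct by Lemma 3.3.

Conversely, let $\bar y$ list the maximal nodes of $\mathcal F$, padded with $\bot$. For every $\tau$, either $G_\tau(\bar y)$ has a component $\top$, or it generates a solution of (3), which contains $\mathcal F$. In both cases each $y_i$ is below some component of $G_\tau(\bar y)$. So $\bar y$ satisfies one of the systems in step 1, and the greatest solution of that system covers $\mathcal F$.

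There are $P=w^{3w|\Sigma|}$ patterns and $2^ww^{wP}$ systems. Downward iteration solves each system in polynomially many steps, each of which evaluates $P$ maps $G_\tau$. ∎

## 4. Emptiness of ABW

We show that the algorithm can traverse a constant fraction of the $3^n$ nodes of $\mathsf{MH}(\mathcal A)$, one per iteration, with antichains of size less than $n$.

**Theorem 4.1.** *For all $n\ge5$, some nonempty ABW with $n$ states and $O(n)$ letters has width less than $n$ and length at least $3^{n-4}$. Every lasso it accepts has period greater than $3^{n-4}/n$.*

*Proof.* Let $c=n-4$ and $Q=\{q_1,\dots,q_c\}$. The other states are $a,m,r,z$. The state $a$ is initial and is the only accepting state, and $z$ loops on every letter. A vector $x\in\{0,1,2\}^c$ is represented by the node

$$v(x)=\big\langle\{a,m,r\}\cup\{q_i\mid x_i\ge1\},\ \{r\}\cup\{q_i\mid x_i=2\}\big\rangle .$$

A *counter letter* has a guard $x\ge g$, and it either keeps each digit or sets it to a constant. We use the identity $\mathsf{idle}$, and one letter for each $i\le c$ and $\beta\in\{0,1\}$. This letter requires $x_i\ge\beta$ and all later digits equal to 2. It sets $x_i$ to $\beta+1$ and the later digits to 0. In lexicographic order, no counter letter advances $x$ by more than one, and some letter yields the successor of $x$ if there is one. There are four other letters, and the transitions are as follows.

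| letter | $a$ | $m$ | $r$ | $q_i$ |
|---|---|---|---|---|
| counter | $a\wedge m\wedge\bigwedge_{g_j=1}q_j$ | $m$ | $r\wedge\bigwedge_{g_j=2}q_j$ | $q_i$ if kept; $z$, $m$, true if set to 0, 1, 2 |
| $\mathsf{start}$ | $a\wedge m$ | $m$ | true | $z$ |
| $\mathsf{end}$ | $a\wedge m$ | $r\wedge\bigwedge Q$ | $r\wedge\bigwedge Q$ | true |
| $\mathsf{fill}_1$ | $z$ | true | true | true |
| $\mathsf{fill}_2$ | $a\wedge m$ | $m$ | $m$ | true |

Let $L=\mathsf{Loc}\setminus\{z\}$ and $L^-=L\setminus\{a\}$. Round 0 starts from $\langle\mathsf{Loc},\emptyset\rangle$. It adds $\langle\mathsf{Loc},L^-\rangle$ by $\mathsf{fill}_1$ and then $\langle\mathsf{Loc},L\rangle$ by $\mathsf{idle}$, and each of these covers the other non-accepting results of its step. Hence $X_{1,0}={\downarrow}\langle L,\emptyset\rangle$.

Let $J_1=\langle L^-,L^-\rangle$ and $J_2=\langle L,Q\rangle$. The non-accepting results of applying a letter are as follows.

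- From $J_1$, every result is below $J_1$.
- From $\langle L,\emptyset\rangle$, $J_2$ or $v(x)$, the letters $\mathsf{start}$, $\mathsf{fill}_1$ and $\mathsf{fill}_2$ give $v(0)$, $J_1$ and $J_2$.
- From $\langle L,\emptyset\rangle$ or $J_2$, the other letters give results below $J_2$.
- From $v(x)$, a counter letter whose guard holds gives the node of the updated vector. If a test $x_i\ge1$ fails, the result is below $J_1$. If a test $x_i\ge2$ fails, it is below $J_2$.
- From $v(x)$, the letter $\mathsf{end}$ gives $\langle L,L^-\rangle$ if $x=(2,\dots,2)$, and a result below $J_2$ otherwise.

So for $1\le j\le3^c$, the set $X_{1,j}$ is generated by $\langle L,\emptyset\rangle$, $J_1$, $J_2$ and the nodes of the first $j$ vectors. These sets are distinct, and each has at most $c+3$ maximal nodes. The round ends by adding $\langle L,L^-\rangle$ and then $\langle L,L\rangle$. Thus $X_{2,0}=X_{1,0}$, and the instance is positive.

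Finally, let $\rho\pi^\omega$ be accepted, so that it avoids $\mathsf{fill}_1$. All transitions are conjunctions, so there is a least run. After $\rho$, none of its paths has more than $n|\pi|$ consecutive non-accepting states, since such a path could be pumped into a rejecting one. In the corresponding run of $\mathsf{MH}(\mathcal A)$, accepting nodes are therefore eventually at most $n|\pi|+1$ steps apart. They all lie in $X_{1,0}$, so the node $\langle s,o\rangle$ that follows one of them lies in $X_{1,n|\pi|}$. It has $a\in s$ and $m\in o$, which holds for no node of $X_{1,3^c}$. ∎

By Lemma 3.2, any other alternation removal, with any simulation, handles more than $3^{n-4}/n$ states on this automaton.

## 5. Universality of NBW

For universality, the ranks provide digits with $\Theta(n)$ values each. This time the outer fixed point does the counting.

**Theorem 5.1.** *For all even $n\ge6$, some NBW with $n$ states and $n/2$ letters has width $O(n^2)$ and length at least $(n/2)^{n/2-2}$.*

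*Proof.* Let $n=2c+2$. The letters are $0,\dots,c$. For $0\le i\le c$ there is a non-accepting state $q_i$ and an accepting state $a_i$, so $k=2c+2$. The initial state is $q_0$. On letter $j$, both $q_i$ and $a_i$ go to $q_i$ if $i<j$, to $a_i$ if $i=j$, and nowhere if $i>j$. In addition, $q_0$ and $a_0$ go to $a_j$.

Each component $f$ of a computed node satisfies $f(a_i)=\lceil f(q_i)\rceil^{\mathsf{even}}$, so we identify it with the vector $(f(q_0),\dots,f(q_c))$. Recall that smaller vectors give larger nodes. Applying $j$ to $\langle s,o\rangle$ has the following effect:

1. for $i<j$, the entry $o_i$ becomes $\min\{o_i,\lceil s_i\rceil^{\mathsf{odd}}\}$;
2. in both vectors, entry $j$ is rounded up to an even number and the later entries become 0;
3. in both vectors, entry 0 is then raised to entry $j$ if it is smaller.

Let $V$ consist of $(\infty,0,\dots,0)$ and the vectors $x\in\{0,\dots,k\}^{c+1}$ such that $x_c=0$, no entry exceeds $x_0$, and every even entry is followed only by zeros. For $x\in V$ and $i<c$, obtain $\mathsf{next}_i(x)$ as follows. Round the entries before $i$ up to odd numbers, add 1 to entry $i$, and set the later entries to 0. Then raise entry 0 to entry $i$ if it is smaller.

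*One round from $\langle x,\emptyset\rangle$.* Apply a nonempty sequence of letters whose least letter is $i$, and let $\langle s,o\rangle$ be the result. For $0<l<i$ we have $s_l=x_l$ and $o_l=\lceil x_l\rceil^{\mathsf{odd}}$. For $l>i$ both entries are 0. For $l\in\{0,i\}$, the following hold throughout the sequence:

- $x_l\le s_l\le\lceil x_l\rceil^{\mathsf{even}}$;
- either $o_l=\infty$ or $\lceil x_l\rceil^{\mathsf{odd}}\le o_l\le\lceil x_l\rceil^{\mathsf{even}}+2$.

So only $O(c)$ pairs can be obtained from $x$.

If $i=c$, then $o_0=o_c=\infty$, and so $o\ge\mathsf{next}_0(x)$. If $i<c$, then from the first occurrence of $i$ onwards we have $s_l\ge\lceil x_i\rceil^{\mathsf{even}}$ and $o_l\ge x_i+1$ for $l\in\{0,i\}$. Hence $o\ge\mathsf{next}_i(x)$.

The value $o=\mathsf{next}_i(x)$ is attained by applying $c,i,c$ if $0<i<c$, and $c,1,0,c$ if $i=0$. This follows from

$$\min\big\{\lceil\lceil x_i\rceil^{\mathsf{odd}}\rceil^{\mathsf{even}},\ \lceil\lceil x_i\rceil^{\mathsf{even}}\rceil^{\mathsf{odd}}\big\}=x_i+1.$$

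The intermediate pairs are non-accepting nodes, because $o_1$ is finite after the first letter and $o_c=0$ after the later ones. Therefore the accepting nodes that $x$ contributes to the next round are generated by the nodes $\langle\mathsf{next}_i(x),\emptyset\rangle$.

*All rounds.* Let $x\in V$ with $x_0\ne\infty$. We claim that the vectors $\mathsf{next}_i(x)$ have the same pointwise upward closure as $\{y\in V\mid y>_{\rm lex}x\}$. Let $m$ be the position of the first even entry of $x$. A vector $y$ in the latter set first differs from $x$ at some $i\le m$ with $i<c$, and then $y\ge\mathsf{next}_i(x)$. Conversely, $\mathsf{next}_0(x)$ is in that set. For $0<i\le m$, the vector $\mathsf{next}_i(x)$ is in the set or is above $\mathsf{next}_0(x)$. For $i>m$, it is above $\mathsf{next}_m(x)$. This proves the claim.

Let $x^0,x^1,\dots$ list $V$ lexicographically. By induction, $X_{j,0}$ is generated by the nodes $\langle x^{j'},\emptyset\rangle$ with $j'\ge j$, until only $(\infty,0,\dots,0)$ remains, which reproduces itself. By the claim, each $X_{j,0}$ has at most $c$ maximal nodes, so the width is $O(c^2)$. The first $|V|$ of these sets are distinct. Taking $x_0=k-1$ and $x_1,\dots,x_{c-1}$ odd shows that $|V|\ge(c+1)^{c-1}$. ∎

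## 6. Counter Systems and Lexicographic Search

We now introduce a model that both algorithms simulate exactly.

**Definition 6.1.** A *system* $S$ has a finite set $D$, an element $\iota\in D$, an alphabet $\Sigma$ with a distinguished letter $\#$, and maps $\phi_\sigma:2^D\to2^D$. For each $d\in D$ and $\sigma\in\Sigma$, either $d$ belongs to no image of $\phi_\sigma$, or there is a nonempty $\Delta(d,\sigma)\subseteq D$ such that $d\in\phi_\sigma(x)$ iff $\Delta(d,\sigma)\subseteq x$.

For $R\subseteq2^D$, write $\phi(R)={\downarrow}\{\phi_\sigma(x)\mid\sigma\in\Sigma,\ x\in R\}$, with closure under inclusion. Let

$$T_1=\phi(\{D\}),\quad R_{i,0}={\downarrow}\phi_\#(T_i),\quad R_{i,j+1}=R_{i,0}\cup\phi(R_{i,j}),\quad T_{i+1}=\bigcup_jR_{i,j}.$$

The system is *live* if $\{\iota\}\in T_i$ for all $i$. Its *width* is the maximum of $|\mathsf{Max}(T_i)|+|\mathsf{Max}(R_{i,j})|$. Since $R_{i,j}\subseteq T_{i+1}\subseteq T_i$, the letter $\#$ adds nothing after the first step of a round.

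**Lemma 6.2.** *From a system $S$ one can build, in linear time, an ABW and an NBW with $|D|+2$ states and the same witnesses. Both have the width of $S$, and they are positive iff $S$ is live.*

*Proof.* The states are $D\cup\{r,z\}$, and $\iota$ is initial. The state $z$ loops on every letter. The state $r$ has no successor on $\#$ and loops on the other letters. The $\sigma$-successors of $d\in D$ are the elements of $\Delta(d,\sigma)$, or $z$ if this set is undefined, together with $r$ if $\sigma\ne\#$. The ABW takes the conjunction of the successors and has accepting set $D$. The NBW takes their disjunction and has accepting set $\{r,z\}$. No path returns to $D$, so the two languages are complementary.

For $x\subseteq D$ we define $x^-,x^+\in\mathbb S$. For the ABW they are $x$ and $x\cup\{r\}$. For the NBW, $x^-$ is 1 on $x$ and $\infty$ elsewhere, and $x^+$ differs from it only by $x^+(r)=0$. In both automata,

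$$\Phi_\sigma(\mathsf{all})=\mathsf{all},\quad\Phi_\sigma(x^+)=\phi_\sigma(x)^+,\quad\Phi_\#(x^-)=\phi_\#(x)^+,\quad\Phi_\sigma(x^-)=\emptyset\ \ (\sigma\ne\#),$$

$$H(\mathsf{all},\emptyset)=D^-,\quad H(\mathsf{all},x^+)=D^+,\quad H(x^+,\emptyset)=x^-,\quad H(s,s)=s.$$

Round 0 therefore starts from $\langle\mathsf{all},\emptyset\rangle$, adds $\langle\mathsf{all},\phi_\#(D)^+\rangle$, then adds $\langle\mathsf{all},x^+\rangle$ for $x\in T_1$, and stops. Its sets have at most $1+|\mathsf{Max}(T_1)|$ maximal nodes. For $i\ge1$, induction with (1) and (2) gives

$$X_{i,0}={\downarrow}\{\langle x^+,\emptyset\rangle\mid x\in T_i\},\qquad X_{i,j+1}=X_{i,0}\cup{\downarrow}\{\langle x^+,x^+\rangle\mid x\in R_{i,j}\}.$$

The initial node is below $\langle x^+,\emptyset\rangle$ iff $\iota\in x$. ∎

**Lemma 6.3.** *Let $S$ be a system of width $w$ in which some letter other than $\#$ acts as the identity. One can build, in polynomial time, a system over $\{0,1,\#\}$ of width at most $2|\Sigma|w$ that is live iff $S$ is live.*

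*Proof.* Let $\lambda\ge2$ be least with $2^\lambda\ge|\Sigma|$. Fix a map from $\{0,1\}^\lambda$ onto $\Sigma\setminus\{\#\}$, and write $\phi_v$ for the map of the letter with code $v$. Let $D'=\{0,1\}^{<\lambda}\times D$ and $\iota'=(\varepsilon,\iota)$. A subset of $D'$ is a family $(x_v)$ of subsets of $D$, whose *root* is $x_\varepsilon$.

A bit $\beta$ replaces $x_v$ by $x_{\beta v}$ if $|v|<\lambda-1$, and by $\phi_{\beta v}(x_\varepsilon)$ if $|v|=\lambda-1$. The letter $\#$ applies $\phi_\#$ to the root and empties the other components.

Let $E_\varepsilon(x)$ have root $x$ and be empty elsewhere, and let $E_v(x)$ result from it by applying the bits of $v$ in order. Since $\phi_\sigma(\emptyset)=\emptyset$, the root of $E_v(x)$ is empty for $0<|v|<\lambda$, and $E_v(x)=E_\varepsilon(\phi_v(x))$ for $|v|=\lambda$.

The set $T'_1$ has at most three maximal elements, and its roots form $T_1={\downarrow}\{D\}$. If the roots of $T'_i$ form $T_i$, then

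$$R'_{i,j}=\bigcup_{|v|<\lambda,\ |v|\le j}{\downarrow}E_v\big(R_{i,\lfloor(j-|v|)/\lambda\rfloor}\big),$$

so the roots of $T'_{i+1}$ form $T_{i+1}$. The maps $E_v$ are monotone, so the width is at most $2^\lambda w\le2|\Sigma|w$. ∎

**Counter systems.** Consider counters that range over finite intervals of integers. A letter has a *guard*, which is a conjunction of lower bounds on counters. It assigns to each counter a minimum of nondecreasing functions, each of a single counter. If the guard fails, the result is a least configuration $\bot$, which every letter fixes. For example, a letter may *round $x_i$ down to* a nonempty set $V$: it requires $x_i\ge\min V$, and replaces $x_i$ by $\max\{v\in V\mid v\le x_i\}$.

Such letters define a system. Let $D$ consist of $\iota$ and the nontrivial conditions "$x_i\ge v$". Encode a vector by $\iota$ and the conditions it satisfies, and encode $\bot$ by $\emptyset$. The statement "the guard holds and the new value of $x_i$ is at least $v$" is either unsatisfiable or a conjunction of such conditions. These conditions and $\iota$ form the set $\Delta$. For $d=\iota$ we use the guard alone. All sets $T_i$ and $R_{i,j}$ are generated by encodings, so we compute directly with vectors.

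**Keys and testers.** The first $c\ge1$ counters $x_i\in[0,b_i]$ form the *key*, and keys are compared lexicographically. We split a key as $(t,u)$, where $t$ consists of the first $e$ counters and $0\le e\le c$. The remaining counters are *work counters*. Each has an initial value, which is a nondecreasing function of one key counter. The vectors $\mathsf{init}(\kappa)$ and $\mathsf{full}(\kappa)$ have key $\kappa$, with the work counters at their initial and maximal values respectively.

**Definition 6.4.** A *tester* for a predicate $M$ on keys is a set of letters that never increase a key counter, with the following property. For each key $\kappa$ there are vectors $\mathsf{init}(\kappa)=\xi^0<\dots<\xi^l$ with key $\kappa$ such that:

- (a) each $\xi^{j+1}$ is the image of $\xi^j$ under a test letter;
- (b) every test letter maps $\xi^j$ to $\bot$, to a vector with a smaller key, or to a vector below $\xi^{\min(j+1,l)}$;
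- (c) $\xi^l=\mathsf{full}(\kappa)$ iff $M(\kappa)$ holds.

The *search system* of a tester has the test letters, an identity letter, and the following letters.

- $\mathsf{drop}_i$, for $i\le c$, requires $x_i\ge1$. It decrements $x_i$, and sets the later key counters and all work counters to their maxima.
- $\mathsf{inc}_i$, for $e<i\le c$, requires the later key counters and all work counters to be maximal. It sets $x_i$ to $\min(x_i+1,b_i)$ and the later key counters to 0, and initializes the work counters for the new key.
- $\#$ requires $u$ and all work counters to be maximal, and returns $\mathsf{init}(t,0)$.

**Lemma 6.5.** *The search system is live iff $\exists t\,\forall u\,M(t,u)$. Its width is at most $2c+3$, and at most $c+3$ if $e=0$.*

*Proof.* For a vector $x$, let $B(x)$ consist of $\bot$ and the vectors with a smaller key. This closed set is generated by the $c$ configurations $\mathsf{drop}_i(x)$.

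Fix $t$. Concatenate the sequences of Definition 6.4 for the keys $(t,u)$ in increasing order, and stop after the first $u$ for which $M(t,u)$ fails, if there is one. Call the result $x^0,\dots,x^m$, and put $x^j=x^m$ for $j>m$. Each $x^{j+1}$ is the image of $x^j$ under a letter. The sets $P_j={\downarrow}x^j\cup B(x^j)$ increase with $j$.

We claim that every letter maps $P_j$ into $P_j\cup{\downarrow}x^{j+1}$. For the identity and the letters $\mathsf{drop}_i$ this is immediate. Test letters preserve $B(x^j)$, and on ${\downarrow}x^j$ we use (b) and monotonicity. When enabled, $\mathsf{inc}_i$ and $\#$ return $\mathsf{init}(\kappa')$, where $\kappa'$ is at most the successor of the current key. So they map $B(x^j)$ into $P_j$. On $x^j$ they are enabled only if its work counters are maximal, and then the result is in $P_j$ or equals $x^{j+1}$. This proves the claim.

Say that $T_i$ *stands at* $t$ if its vectors that enable $\#$ are exactly the vectors $\mathsf{full}(t',u_{\max})$ with $t'\le_{\rm lex}t$. In that case $x^0\in R_{i,0}\subseteq P_0$, and by induction

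$$R_{i,j+1}=P_j\cup{\downarrow}x^{j+1}.$$

The claim gives one inclusion, and applying the letters to $x^j\in R_{i,j}$ gives the other. Hence $T_{i+1}=P_m$.

The set $T_1$ contains every vector, so it stands at the greatest $t$. Suppose that $T_i$ stands at $t$. If $\forall u\,M(t,u)$, then $T_{i+1}$ stands at $t$ again, and the system is live. Otherwise, by (c), $T_{i+1}$ stands at the predecessor of $t$. If there is no predecessor, then nothing in $T_{i+1}$ enables $\#$, and all later sets equal $\{\bot\}$. This proves the equivalence.

Each $T_i$ has at most $c+1$ maximal elements, and by monotonicity so has $R_{i,0}$. Each $R_{i,j+1}$ has at most $c+2$. If $e=0$, then in each round either $T_i$ contains the greatest vector, or every $R_{i,j}$ equals $\{\bot\}$. The bounds on the width follow. ∎

## 7. Lower Bounds for Emptiness and Universality

Every result of this section holds both for ABW and for NBW, by Lemma 6.2. The first one is unconditional.

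**Theorem 7.1.** *Let $w\ge4$, $b\ge1$ and $n=(w-3)b+3$. There is a positive instance with $n$ states, $2w-4$ letters and width at most $w$, all of whose lasso witnesses have period at least $(b+1)^{w-3}\ge(n/w)^{w-3}$. The fixed point handles at least that many states on any NBW for these witnesses, with any simulation.*

*Proof.* Take $c=w-3$, $e=0$ and $b_i=b$, with no work counters. The empty set of letters is a tester for the true predicate. By Lemma 6.5, the instance is positive and has width at most $w$.

On a witness, no path of the ABW reaches $z$. So applying the letters of any prefix, from right to left, to the greatest vector never gives $\bot$. Because of the state $r$, the witness contains infinitely many letters $\#$. Between two of them the key must rise from its least to its greatest value, by at most one per letter. So the period is at least $(b+1)^c$. Lemma 3.2 gives the last statement. ∎

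In this system, $R_{1,j}$ takes $(b+1)^c$ distinct values. After the construction of Lemma 6.3, we have three letters, $O(c^2b)$ states, width $O(c^2)$ and length at least $(b+1)^c$. So the original algorithms are not fixed-parameter tractable in the width over three letters, whereas Algorithm 1 is.

We now turn to arbitrary algorithms. All our reductions produce inputs that satisfy the promise. A *key circuit* is a circuit whose gates are queries "$x_i\in V$" or NAND gates of fan-in two.

**Lemma 7.2.** *The predicate computed by a key circuit with $G$ gates has a tester with $O(G)$ letters, whose work counters have $O(G)$ values in total.*

*Proof.* Number the gates $1,\dots,G$ topologically, with output $G$. The work counters are $p\in[0,G]$ and $y_{g,\beta}\in[0,1]$, for each gate $g$ and bit $\beta$. All are initially 0. A letter *records* $\beta$ for $g$ if it requires $p\ge g-1$, sets $p$ to $g$, and sets $y_{g,\beta}$ to 1.

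For a query "$x_i\in V$", one letter rounds $x_i$ down to $V$ and records 1. Another rounds it down to the complement of $V$ and records 0. A letter is omitted if its set is empty. For a NAND gate with inputs $g'$ and $g''$, and for all bits $\beta'$ and $\beta''$, one letter requires $y_{g',\beta'}\ge1$ and $y_{g'',\beta''}\ge1$, and records $\neg(\beta'\wedge\beta'')$. A last letter requires $y_{G,1}\ge1$ and sets all work counters to their maxima.

Given $\kappa$, let $\xi^g$ have $p=g$ and exactly the correct values of the first $g$ gates recorded. Append $\mathsf{full}(\kappa)$ if the output is 1. On $\xi^g$, a letter that records a wrong value is disabled or lowers the key, and the letters for gates after $g+1$ are disabled. Conditions (a)–(c) follow. ∎

**Theorem 7.3.** *The bounded-width problems are $\Sigma_2^P$-complete. Hardness holds over three letters and with $w\le n$.*

*Proof.* Membership is Lemma 3.3. Given a quantified Boolean formula $\exists t\,\forall u\,M(t,u)$, use one key counter in $[0,1]$ for each variable. Lemmas 7.2, 6.5 and 6.3 give a three-letter system of polynomial size and width that is live iff the formula is true. To obtain $w\le n$, pad $D$ with unused elements that belong to no image. ∎

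Theorem 3.4 is unlikely to extend to arbitrary alphabets.

**Theorem 7.4.** *Over unbounded alphabets, the bounded-width problems are W[P]-hard and co-W[P]-hard in the parameter $w$. If, for some fixed $w\ge5$ and $\epsilon>0$, one of them is solvable in time $O(n^{w-3-\epsilon}|\Sigma|^{O(1)}+\|\mathcal A\|)$, then for some $\eta>0$ satisfiability of circuits with $N$ inputs and $G$ gates is solvable in time $2^{(1-\eta)N}G^{O(1)}$.*

*Proof.* Deciding whether a circuit has a satisfying assignment with exactly $K$ true inputs is W[P]-complete [FG06]. Let $c=K$ key counters hold the positions of the true inputs. A key circuit of polynomial size checks that the positions are distinct and that the assignment satisfies the circuit. With $e=c$, the search system is live iff the answer is yes. With $e=0$ and the negated predicate, it is live iff the answer is no. The width is at most $2K+3$.

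For the second statement, split the $N$ inputs into $c=w-3$ groups, and let each key counter range over the assignments of one group. Take $e=0$ and the negated circuit. The instance is positive iff the circuit is unsatisfiable. It has width at most $w$, $O(2^{N/c}+G)$ states and $O(G)$ letters, and it is built in time $2^{N/c}G^{O(1)}$. We may take $\eta=\min(\epsilon/c,1/2)$. ∎

It remains to justify the double exponential in Theorem 3.4. For this we need a tester that selects among $2^\lambda$ constraints with only $O(\lambda)$ letters. Let $e=c-1$ and $u=x_c\in[0,2^\lambda-1]$. For each $0\le j<2^\lambda$, let *clause* $j$ be a condition on $t$ of the form

$$x_{i(j,1)}\in V_{j,1}\ \vee\ x_{i(j,2)}\in V_{j,2}.$$

**Lemma 7.5.** *The predicate "$t$ satisfies clause $u$" has a tester with $2\lambda+2$ letters, of size polynomial in $c$, $2^\lambda$ and $\max_ib_i$.*

*Proof.* One work counter is $p\in[0,\lambda+1]$, initially 0. For each $j$ and $h\in\{1,2\}$, there is a work counter $y_{j,h}\in[-1,b_{i(j,h)}]$. Its initial value is the greatest element of $V_{j,h}\cup\{-1\}$ that is at most $x_{i(j,h)}$. This value equals $x_{i(j,h)}$ iff disjunct $h$ of clause $j$ holds.

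Let $U_{g,\beta}$ be the set of numbers below $2^\lambda$ whose $g$-th bit is $\beta$. The letters are the following.

- $\mathsf{sel}_{g,\beta}$, for $1\le g\le\lambda$ and $\beta\in\{0,1\}$, requires $p\ge g-1$. It sets $p$ to $g$ and rounds $u$ down to $U_{g,\beta}$. It sets $y_{j,1}$ and $y_{j,2}$ to their maxima for all $j\notin U_{g,\beta}$.
- $\mathsf{check}_h$, for $h\in\{1,2\}$, requires $p\ge\lambda$ and $y_{j,h}\ge0$ for all $j$. It replaces each $x_i$ by the minimum of $x_i$ and the counters $y_{j,h}$ with $i(j,h)=i$. It sets all work counters to their maxima.

Given a key $(t,u)$ and $0\le g\le\lambda$, let $\xi^g$ have $p=g$. Its counter $y_{j,h}$ is maximal if $j$ and $u$ differ within the first $g$ bits, and has its initial value otherwise. Append $\mathsf{full}(t,u)$ if clause $u$ holds.

On $\xi^g$, the letter $\mathsf{sel}_{g',\beta}$ is disabled if $g'>g+1$. It is disabled or lowers the key if $\beta$ is not bit $g'$ of $u$. In the remaining cases it gives $\xi^{g+1}$ if $g'=g+1$, and a vector below $\xi^g$ if $g'\le g$.

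Among $\xi^0,\dots,\xi^\lambda$, only $\xi^\lambda$ can enable $\mathsf{check}_h$. There, all counters $y_{j,h}$ with $j\ne u$ are maximal. So the letter gives $\mathsf{full}(t,u)$ if disjunct $h$ of clause $u$ holds, and otherwise it is disabled or lowers the key. ∎

**Theorem 7.6.** *If a bounded-width problem over three letters is solvable in time $2^{2^{o(w)}}\|\mathcal A\|^{O(1)}$, then $K$-Clique on graphs with $N$ vertices is solvable in time $f(K)N^{O(1)}$ for some function $f$. If the $o(w)$ bound is effective, then $f$ is computable and $\mathrm{FPT}=\mathrm{W}[1]$.*

*Proof.* We use the standard encoding of cliques by edges whose endpoints are compared bit by bit (see e.g. [Lin19]). Assume that $3\le K\le N$ and that the graph has an edge. For each pair of positions in $\{1,\dots,K\}$, one counter of $t$ ranges over the ordered pairs of adjacent vertices. It thereby proposes a vertex for each of its two positions. There is a $K$-clique iff some $t$ makes all proposals for the same position agree.

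For two counters that share a position, for each bit of a vertex name, and for each $\beta\in\{0,1\}$, take the clause "this bit of the first proposal is not $\beta$, or this bit of the second proposal is $\beta$". These $O(K^3\log N)$ clauses express agreement. Repeat some of them to reach a power of two $2^\lambda$, with $\lambda=O(\log K+\log\log N)$.

Lemmas 7.5 and 6.5 give a system of width $O(K^2)$ with $O(K^2+\log\log N)$ letters, which is live iff there is a $K$-clique. Lemmas 6.3 and 6.2 turn it into a three-letter instance of size $N^{O(1)}$, with a known bound

$$w=\Theta\big(K^2(K^2+\log\log N)\big)$$

on its width. For fixed $K$ we have $w=\Theta(\log\log N)$, so $2^{2^{o(w)}}\le N$ for all $N$ above a threshold that depends only on $K$. Below the threshold, the running time is bounded by a function of $K$. The threshold is computable when the $o(w)$ bound is effective. ∎

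## 8. Conclusion

Small antichains bound the memory of the algorithms of [DR09], but they do not prevent an exponential running time. With antichains of polynomial size, the two problems are complete for the second level of the polynomial hierarchy, with one quantifier for each fixed point. With antichains of constant size $w$, the exponent of $n$ is linear in $w$ in the worst case, for every construction and every simulation. Over a fixed alphabet this exponent can be made independent of $w$, at a doubly exponential cost that is necessary unless Clique is fixed-parameter tractable.

Algorithm 1 is a complexity bound rather than a practical method, and it must be given a bound on the width. We do not know whether this requirement can be removed. We also leave open the factor $\log w$ between Theorems 3.4 and 7.6, the exact exponent between $w-3$ and $2w$ for universality, and the lower bounds over two letters.

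## References

- [BKR10] U. Boker, O. Kupferman, A. Rosenberg. Alternation removal in Büchi automata. ICALP 2010.
- [BMO23] J. Balun, T. Masopust, P. Osička. Speed me up if you can: conditional lower bounds on opacity verification. arXiv:2304.09920.
- [CFPR25] M. Cadilhac, V. Flügel, G. A. Pérez, S. Rao. Data structures for finite downsets of natural vectors: theory and practice. arXiv:2502.09189.
- [DDHR06] M. De Wulf, L. Doyen, T. A. Henzinger, J.-F. Raskin. Antichains: a new algorithm for checking universality of finite automata. CAV 2006.
- [DR09] L. Doyen, J.-F. Raskin. Antichains for the automata-based approach to model-checking. *Logical Methods in Computer Science* 5(1:5), 2009.
- [EL86] E. A. Emerson, C.-L. Lei. Efficient model checking in fragments of the propositional mu-calculus. LICS 1986.
- [FG06] J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
- [FISS20] Y. M. Y. Feldman, N. Immerman, M. Sagiv, S. Shoham. Complexity and information in invariant inference. POPL 2020.
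- [KP09] O. Kupferman, N. Piterman. Lower bounds on witnesses for nonemptiness of universal co-Büchi automata. FoSSaCS 2009.
- [KV01] O. Kupferman, M. Y. Vardi. Weak alternating automata are not that weak. *ACM Transactions on Computational Logic* 2(3), 2001.
- [Lin19] B. Lin. A simple gap-producing reduction for the parameterized set cover problem. ICALP 2019.
- [LQ09] S. K. Lahiri, S. Qadeer. Complexity and algorithms for monomial and clausal predicate abstraction. CADE 2009.
- [MH84] S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science* 32, 1984.
- [MIT26] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
- [Sch10] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
- [SS24] S. Schmitz, L. Schütze. On the length of strongly monotone descending chains over $\mathbb N^d$. ICALP 2024.
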